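# A Square-root Law for Exact Max-kernel Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** The runtime guarantee for the FastMKS algorithm depends on how concentrated the data is in its worst direction, and it is often no better than linear scan. We ask what the search costs in a *typical* direction, and show that the answer is about $\sqrt n$. On any $n$ points of spread $\Phi$ in $\mathbb R^D$, the unmodified algorithm makes $2^{O(D)}\sqrt{n\log 2\Phi}$ kernel evaluations on average over directions, which is tight for every fixed $D\ge2$. For Gaussian queries in a feature space of any dimension, bounded expansion constant alone gives $\sqrt n\,\mathrm{polylog}\,n$ evaluations with failure probability $1/n$. No algorithm can improve this by more than a polylogarithmic factor. The upper bounds follow from a dimension-free inequality: a Gaussian vector with $n$ pairwise separated coordinates has $O(\sqrt n)$ near-maximal coordinates in expectation, whatever its mean and correlations.

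## 1 Introduction

**Search in a typical direction.** Max-kernel search (MKS) takes a set $S$ of $n$ objects, a Mercer kernel $\mathcal K$ and a query $q$, and returns
$$\arg\max_{p\in S}\mathcal K(q,p).$$
Curtin, Ram and Gray [1] solve it with FastMKS, a branch-and-bound algorithm on a cover tree. They state a query time of $O(c^{12}\gamma^2\log n)$, where $c$ is the expansion constant and $\gamma$ is their *directional concentration constant*.

The constant $\gamma$ is a maximum over all directions and all slabs, so it is easily large. It is at least $\sqrt n$ for a square grid, and it equals $n$ whenever the kernel matrix is nonsingular. A single query, however, involves one direction and only the topmost slab at each scale. This suggests a question: *how crowded can the topmost slab be in a typical direction, when the data is chosen by an adversary?*

A regular $n$-gon keeps about $\sqrt n$ candidates alive in every direction. One might expect higher-dimensional sets to push the exponent towards $1$. We show that they cannot.

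**Contributions.** We prove:

- A sharp, dimension-free bound on the number of near-maximal coordinates of a Gaussian vector (Theorem 3.1).
- An average cost of $2^{O(D)}\sqrt{n\log2\Phi}$ for FastMKS, with no assumption on $c$ or $\gamma$. This covers the linear kernel and increasing dot-product kernels, and it is attained in the plane (Theorems 5.1 and 6.1).
- A cost of $\sqrt n\,(\log n)^{O(\log c)}$ for any Mercer kernel with Gaussian queries, after changing one parameter of the algorithm (Theorem 5.2).
- A lower bound of $\Omega(\sqrt n/\log^3n)$ for all algorithms, on data with $c\le8$ (Theorem 6.2).

### 1.1 Related work

The guarantees for FastMKS and its dual-tree version [1, 2] both depend on $\gamma$, and [1] lists an analysis without it as future work. Their proofs follow the cover tree analysis of [4], in which Elkin and Kurlin [5] identified gaps. We do not rely on that analysis. In fixed dimension, structures of near-linear size answer worst-case extreme-point queries in time roughly $n^{1-1/\lfloor D/2\rfloor}$ [6]. Our bound is an average over queries, but its exponent does not grow with $D$.

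Chatterjee [7] and Ding, Eldan and Zhai [8] give conditions under which a Gaussian field has many near-maxima. Ota [9] studies the extent and limiting shape of near-maximizer sets, and [10] studies their cardinality for dependent Gaussian vectors.

Our argument needs a small-ball estimate with exponent exactly one. The closest earlier work relates small-ball probabilities to metric entropy [11], to width [12] and to the Wills functional [14]. We bound that functional through a local Gaussian width, an idea from Mourtada [13], and we use disjoint translates as in Talagrand's proof of the dual Sudakov inequality [15]. Polarity also produces square roots in polytope approximation [16]. To our knowledge Theorem 3.1 and the search bounds are new, although we have consulted the recent preprints [9, 10, 14] only in part.

**This paper.** Section 2 sets up the problem and Section 3 proves the Gaussian inequality. Section 4 determines which objects the algorithm evaluates. Sections 5 and 6 give the upper and lower bounds. Two proofs are deferred to the appendix.

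## 2 Max-kernel search in a random direction

Write $\mathcal K(x,y)=\langle\varphi(x),\varphi(y)\rangle$ and $d(x,y)=\|\varphi(x)-\varphi(y)\|$. We assume that $n\ge2$ and that distinct objects have distinct features. Let $B(p,\Delta)$ be the set of objects of $S$ at distance at most $\Delta$ from $p$. The *spread* $\Phi$ is the ratio of the largest to the smallest distance between distinct objects.

**Hardness constants.** The *expansion constant* [3] is the least $c\ge2$ with $|B(p,2\Delta)|\le c|B(p,\Delta)|$ for all $p\in S$ and $\Delta>0$. The *directional concentration constant* [1] is the least $\gamma$ such that every slab
$$\{r\in S:\ |\langle u,\varphi(r)-\varphi(p)\rangle|\le\Delta\},\qquad \|u\|=1,\ p\in S,\ \Delta>0,$$
can be covered by $\gamma$ balls of radius $\Delta$.

If $m$ objects have linearly independent features, some unit vector has the same inner product with all of them. Letting $\Delta\to0$ gives $\gamma\ge m$. Hence $\gamma$ is at least the rank of the kernel matrix. For example, the kernel $e^{\langle x,y\rangle}$ has $\gamma=n$ on every data set.

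**Query models.** In both of the following models, $S$ is arbitrary and is fixed before the query is drawn.

**Definition 2.1.** In the *spherical model*, $S$ lies in the unit ball of $\mathbb R^D$ and $q$ is uniform on the unit sphere. The kernel is a Mercer kernel $f(\langle x,y\rangle)$ with $f\in C^2[-1,1]$ and $f'>0$. We put
$$\rho=\frac{\sqrt{f(1)\,(\max f'+\max|f''|)}}{\min f'}.$$

The linear kernel has $\rho=1$, and for it the restrictions on norms are only a normalization.

**Definition 2.2.** In the *Gaussian model*, $\mathcal K$ is any Mercer kernel. The query is the feature vector $\bar q+g$, where $\bar q$ is fixed and $g$ is a standard Gaussian vector in the span of $\varphi(S)$. Evaluating an object $p$ returns $\langle\bar q+g,\varphi(p)\rangle$.

Taking $\bar q=0$ gives a uniformly random direction in feature space, and a general $\bar q$ gives a smoothed adversarial query. For a nonlinear kernel, this query need not be the image of an object.

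**Cost.** As in the experiments of [1], the *cost* of a search is the number of objects evaluated. For a vector of values $x\in\mathbb R^S$, the *gap* of $p$ is
$$G_p(x)=\max_{r\in S}x_r-x_p .$$

## 3 Concentration near the maximum

In this section $S$ is just an index set of size $n$. Put $\beta(t)=5e^{288t^2}$. We make no attempt to optimize constants.

**Theorem 3.1.** *Let $(X_p)_{p\in S}$ be a Gaussian vector with any mean, such that $\operatorname{Var}(X_p-X_r)\ge1$ for $p\ne r$. Then for all $t\ge0$,*
$$\sum_{p\in S}\Pr\big(G_p(X)\le t\big)^2\le\beta(t).$$
*Consequently, the expected number of coordinates within $t$ of the maximum is at most $\sqrt{\beta(t)\,n}$.*

We use two published results. Let $\Psi(a)=\Pr(N(0,1)\ge a)$.

- *Gaussian concentration* [15]. If $g$ is standard Gaussian, $h$ is $1$-Lipschitz and $w$ is a median of $h(g)$, then $\Pr(h(g)>w+a)\le\Psi(a)$ for $a\ge 0$.
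- *The functional Santaló inequality* [17]. Let $F:\mathbb R^m\to\mathbb R$ be even and convex with $0<\int e^{-F}<\infty$, and let $F^*(y)=\sup_x(\langle x,y\rangle-F(x))$. Then $\int e^{-F}\int e^{-F^*}\le(2\pi)^m$.

**A fixed set in a random slab.** We first bound the probability that $N$ given separated points all have close projections.

**Lemma 3.1.** *Let $Z_1,\dots,Z_N$ be centered and jointly Gaussian, with $\operatorname{Var}(Z_i-Z_j)\ge1$ for $i\neq j$. Then for $t\ge 0$,*
$$\Pr\Big(\max_iZ_i-\min_iZ_i\le t\Big)\le\frac{5e^{9t^2}}{N}.$$

*Proof.* We may assume $N\ge2$. Write $Z_i=\langle g,z_i\rangle$ with $g$ standard Gaussian in $\mathbb R^m$. Only differences matter, so we may take $z_1=0$. Let
$$A=\operatorname{conv}\{z_i-z_j\},\qquad A_0=\{x\in A:\|x\|\le1\},$$
and let $h$ and $h_0$ be the support functions of these symmetric convex sets. Then $h(g)=\max Z_i-\min Z_i$, and $h_0$ is a $1$-Lipschitz seminorm. For $i\ne j$, the unit vector along $z_i-z_j$ lies in $A_0$, so $h_0(z_i-z_j)\ge1$.

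Let $w$ be a median of $h_0(g)$, and put
$$\Omega=\{y: w\le h_0(y)\le w+1\},\qquad\lambda=2w+3.$$
Then $\Pr(g\in\Omega)\ge\frac12-\Psi(1)\ge\frac13$. The translates $\lambda z_i+\Omega$ are disjoint, because $h_0$ is at most $2w+2$ on $\Omega-\Omega$ and at least $\lambda$ at $\lambda(z_i-z_j)$.

Let $Q=(3w+3)A$ and $F(y)=\frac12\operatorname{dist}(y,Q)^2$. Given $y\in\Omega$, choose $x\in A_0$ with $\langle y,x\rangle\ge w$. Since $\lambda z_i+wx\in Q$,
$$2F(\lambda z_i+y)\le\|y-wx\|^2\le\|y\|^2-w^2 .$$
Integrating over the $N$ translates gives
$$\int e^{-F}\ge\frac N3\,e^{w^2/2}(2\pi)^{m/2}.$$
On the other hand,
$$F^*(y)=\sup_{a\in Q}\sup_x\Big(\langle x,y\rangle-\tfrac12\|x-a\|^2\Big)=(3w+3)h(y)+\tfrac12\|y\|^2 .$$
The Santaló inequality therefore yields $\mathbb E\,e^{-(3w+3)h(g)}\le3e^{-w^2/2}/N$. By Markov's inequality,
$$\Pr(h(g)\le t)\le\frac3N\,e^{3t+3wt-w^2/2}\le\frac3N\,e^{3t+9t^2/2}.$$
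The lemma follows from $3t\le\frac12+\frac92t^2$ and $3\sqrt e<5$. ∎

**Two independent queries.** Lemma 3.1 does not apply directly to the near-maximal coordinates, since they depend on $X$. A second query removes this dependence. Let $X$ be any Gaussian vector indexed by $S$, let $X'$ be an independent copy, and put
$$U=\tfrac12(X+X'),\qquad V=\tfrac12(X-X').$$
The vectors $U$ and $V$ are independent, $V$ is centered, and $\operatorname{Var}(V_p-V_r)=\frac12\operatorname{Var}(X_p-X_r)$. Let $E_p(s)$ be the event that $G_p(X)\le s$ and $G_p(X')\le s$. Then
$$\Pr(E_p(s))=\Pr(G_p(X)\le s)^2. \tag{1}$$
On this event, $U_r\pm V_r\le U_p\pm V_p+s$ for both signs and all $r$. Equivalently, $|V_r-V_p|\le s+U_p-U_r$. Hence $E_p(s)$ implies
$$G_p(U)\le s\qquad\text{and}\qquad|V_r-V_p|\le s+G_r(U)\ \text{ for all } r\in S. \tag{2}$$

**Lemma 3.2.** *Let $T\subseteq S$ and $\delta>0$ satisfy $\operatorname{Var}(X_p-X_r)\ge\delta^2$ for distinct $p,r\in T$. Then*
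$$\sum_{p\in T}\Pr\big(E_p(t\delta)\mid U\big)\le\beta(t).$$

*Proof.* Fix $U$ and let $T'=\{p\in T:G_p(U)\le t\delta\}$. By (2), only members of $T'$ contribute. Also by (2), each of their events forces the values of $V$ on $T'$ into an interval of length $4t\delta$. The set $T'$ is determined by $U$, so Lemma 3.1 applies to $(\sqrt2\,V_p/\delta)_{p\in T'}$ with $4\sqrt2\,t$ in place of $t$. Each of the $|T'|$ terms is therefore at most $\beta(t)/|T'|$. ∎

*Proof of Theorem 3.1.* Apply Lemma 3.2 with $T=S$ and $\delta=1$, average over $U$, and use (1). The second claim follows by the Cauchy–Schwarz inequality. ∎

**Remark.** Both factors in the theorem are needed. For the projections of a regular $n$-gon of radius $n$, the expected number of gaps below $1$ is $\Omega(\sqrt n)$. For independent standard coordinates and $t=4\sqrt{\ln n}$, all $n=e^{t^2/32}\sqrt n$ gaps are at most $t$ with probability at least $1-2/n$.

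## 4 The branch-and-bound algorithm

**Cover trees.** A cover tree [4] consists of nested sets $C_{i+1}\subseteq C_i$, running from a single root down to $S$. Distinct points of $C_i$ are more than $2^i$ apart. Each point of $C_i$ has a parent in $C_{i+1}$ within distance $2^{i+1}$, and a point of $C_{i+1}$ is its own parent. Our results hold for every such tree.

The *layers* $S_j=C_j\setminus C_{j+1}$ partition the objects other than the root. If $p\in S_j$ has parent $p'$, then
$$2^j<d(p,p')\le2^{j+1}. \tag{3}$$
In particular, at most $\log_2\Phi+2$ layers are nonempty. For $p\in C_j$ and $i\ge j$, the ancestor of $p$ in $C_i$ lies within $2^{i+1}-2^{j+1}$ of $p$.

**The algorithm.** We write FastMKS with a slack parameter $\ell$. The value $x_p$ is evaluated when $p$ is first met, and is then stored.

> **Algorithm 1: FastMKS with slack $\ell$**
>
> 1. At the top scale $i_0$, set $R_{i_0}=\{\text{root}\}$.
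> 2. For $i=i_0-1$ down to the bottom scale, let $R$ be the set of children of $R_{i+1}$, and set
> $$R_i=\{r\in R:\ x_r\ge\max\nolimits_{r'\in R}x_{r'}-2^{i+1}\ell\}.$$
> 3. Return the best object evaluated.

The algorithm of [1] takes $x_p=\mathcal K(q,p)$ and $\ell=\sqrt{\mathcal K(q,q)}$. By the Cauchy–Schwarz inequality, this choice always satisfies the hypothesis of the next theorem. Part (a) is the correctness result of [1].

**Theorem 4.1.** *Suppose that $|x_p-x_r|\le\ell\,d(p,r)$ for all $p,r\in S$. Then:*

*(a) Algorithm 1 returns a maximizer.*

*(b) An object $p\in S_j$ is evaluated only if $G_p(x)\le10\,\ell\,2^j$.*

*(c) An object $p$ is evaluated whenever $G_p(x)\le\ell\min_{r\ne p}d(p,r)$.*

*Proof.* A member of $R$ whose gap is at most $2^{i+1}\ell$ is retained in $R_i$. Suppose $p\in C_j$ has gap at most $2^{j+1}\ell$. For each $i\ge j$, its ancestor in $C_i$ has gap at most $2^{i+1}\ell$. By induction from the root, all these ancestors are retained, including $p$ itself. This proves (a), and together with (3) it proves (c).

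At scale $i$, the set $R$ thus contains an ancestor of a maximizer, whose gap is at most $2^{i+1}\ell$. So every member of $R_i$ has gap at most $2^{i+2}\ell$. An evaluated $p\in S_j$ has its parent in $R_{j+1}$, which gives $G_p(x)\le2^{j+3}\ell+2^{j+1}\ell$. ∎

**Remark.** The running time is $O(\log n)$ per evaluation, in addition to the evaluation itself. The pruning test only gets stricter as $i$ decreases, so it can be postponed until the next scale at which an object has a new child. Keep the objects in a heap ordered by that scale, and test all objects of one scale before expanding any of them. Each extraction then either discards an object or causes a new evaluation.

## 5 Runtime analysis

We need two standard consequences of bounded expansion, in the manner of [3, 4]. They are proved in Appendix A.

**Lemma 5.1.** *(a) For $t\ge1$, a ball $B(p,t\delta)$ contains at most $c^4t^{\log_2c}$ objects that are pairwise more than $\delta$ apart.*

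*(b) For each $r\in S$, only $O(c^2\log n)$ of the shells $B(r,2^i)\setminus B(r,2^{i-1})$, $i\in\mathbb Z$, are nonempty.*

The next lemma sums over all layers. There may be $\Omega(n)$ of them, so the bound that does not involve $\Phi$ needs a further argument.

**Lemma 5.2.** *Let $X$ be Gaussian with $\operatorname{Var}(X_p-X_r)\ge d(p,r)^2$ for all $p,r\in S$, and let $t\ge1$. For $p\in S_j$, put $\pi_p=\Pr(G_p(X)\le t2^j)$. Then*
$$\sum_p\pi_p\le\sqrt{\beta(t)\,n\,(\log_2\Phi+2)}\qquad\text{and}\qquad\sum_p\pi_p=O\big(c^3\,t^{(\log_2c)/2}\sqrt n\,\log n\big).$$

*Proof.* We bound $\sum_p\pi_p^2$ and apply the Cauchy–Schwarz inequality. By (1), it suffices to bound, for each fixed $U$, the sum over $j$ of
$$W_j=\sum_{p\in S_j}\Pr\big(E_p(t2^j)\mid U\big).$$
Lemma 3.2 with $T=S_j$ and $\delta=2^j$ gives $W_j\le\beta(t)$. This proves the first bound.

By Lemma 5.1(a), greedy coloring splits $S_j$ into at most $c^4t^{\log_2c}$ classes, in each of which all distances exceed $t2^j$. Applying Lemma 3.2 to each class with $\delta=t2^j$ gives
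$$W_j\le\beta(1)\,c^4t^{\log_2c}. \tag{4}$$

Let $r$ be a maximizer of $U$. Call a layer $S_j$ *remote* if all its objects are more than $n2^j$ away from $r$. For $p$ in a remote layer, (2) shows that $E_p(t2^j)$ implies $|V_p-V_r|\le t2^j$. The standard deviation of $V_p-V_r$ is at least $n2^j/\sqrt2$, so this has probability at most $2t/n$. The remote layers therefore contribute at most $2t$ in total.

Now suppose that $S_j$ is not remote, and take $p\in S_j$ with $d(p,r)\le n2^j$. By (3), either $p$ or its parent lies at a distance in $(2^{j-1},(n+2)2^j]$ from $r$. So some shell around $r$ with index $i\in[j,\ j+1+\log_2(n+2)]$ is nonempty. By Lemma 5.1(b), only $O(c^2\log^2n)$ layers are not remote. With (4), we obtain
$$\sum_jW_j=O\big(c^6t^{\log_2c}\log^2n\big).$$
The second bound follows. ∎

We can now bound the cost of the original algorithm.

**Theorem 5.1.** *In the spherical model, FastMKS is always exact, and for every $S$ its expected cost is at most*
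$$2^{O(\rho^2D)}\sqrt{n\log2\Phi}.$$
*Its expected cost is also $O\big(c^5(\rho^2D)^{(\log_2c)/4}\sqrt n\,\log n\big)$. The implied constants are absolute.*

*Proof.* Let $a^2=\max f'+\max|f''|$. For $p,r\in S$, put $y_s=r+s(p-r)$. Then
$$d(p,r)^2=\int_0^1\!\!\int_0^1\partial_s\partial_{s'}f(\langle y_s,y_{s'}\rangle)\,ds\,ds'\le a^2\|p-r\|^2 .$$
Write $q=g/\|g\|$ with $g$ standard Gaussian in $\mathbb R^D$. The vector $X_p=a\langle g,p\rangle$ then satisfies the hypothesis of Lemma 5.2.

Suppose that $p\in S_j$ is evaluated. Theorem 4.1(b) with $\ell=\sqrt{f(1)}$, together with the mean value theorem, gives
$$\max_{r\in S}\langle q,r\rangle-\langle q,p\rangle\le\frac{10\sqrt{f(1)}\,2^j}{\min f'}.$$
If also $\|g\|^2\le2D$, then $G_p(X)\le t2^j$ with $t=10\rho\sqrt{2D}$. Note that $\rho\ge1$, because $f(0)\ge0$ implies $f(1)\ge\min f'$.

The event $\|g\|^2\le2D$ has probability at least $\frac12$ and is independent of $q$. Hence the expected cost is at most $1+2\sum_p\pi_p$, and Lemma 5.2 gives both bounds. ∎

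The dimension enters this bound through the slack. The norm of a Gaussian query is about $\sqrt D$, but its inner products with $n^2$ fixed unit vectors are only $O(\sqrt{\log n})$. A smaller slack therefore removes the dimension.

**Theorem 5.2.** *In the Gaussian model with $\|\bar q\|\le b$, run Algorithm 1 with $\ell=b+\sqrt{6\ln n}$. It returns the exact maximizer with probability at least $1-1/n$, and its expected cost is*
$$O\big(c^5\,\ell^{(\log_2c)/2}\sqrt n\,\log n\big).$$

*Proof.* The values $X_p=\langle\bar q+g,\varphi(p)\rangle$ satisfy $\operatorname{Var}(X_p-X_r)=d(p,r)^2$. For a given pair, the inequality $|X_p-X_r|\le\ell\,d(p,r)$ fails with probability at most $2n^{-3}$. So the hypothesis of Theorem 4.1 holds except with probability $1/n$. The exceptional event adds at most $1$ to the expected cost. Now apply Theorem 4.1(a), Theorem 4.1(b) and Lemma 5.2 with $t=10\ell$. ∎

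## 6 Lower bounds

**FastMKS.** For each fixed $D\ge2$, the first bound of Theorem 5.1 is tight, including its dependence on the spread.

**Theorem 6.1.** *For all integers $m\ge2$ and $L\ge\log_2m$, there is a set of $n=16m^2L$ points on the unit circle with $\log\Phi=O(L)$ and the following property. In the spherical model with the linear kernel and any $D\geq 2$, FastMKS has expected cost at least $\sqrt{nL}/(8\pi)$ on every cover tree.*

*Proof.* Let $k=16m$. Take the points at angles
$$\frac{2\pi a}k+y,\qquad y=\frac{2^{-j}b}{mk},\qquad 0\le a<k,\quad1\le j\le L,\quad m\le b<2m .$$
The offset $y$ lies in $[2^{-j}/k,\,2^{1-j}/k)$. The point with indices $(a,j,b)$ is at angular distance at least $2^{-j-1}/(mk)$ from every other point, and hence at Euclidean distance at least $2^{-j}/(\pi mk)$. This gives $\log\Phi=O(L)$.

The projection of $q$ to the plane of the circle has norm at most $1$ and a uniform angle. With probability $1/(2\pi)$, that angle is $2\pi a/k-\alpha$ for some $a$ and some $\alpha\in[0,1/k]$. The maximizer then has first index $a$, and the gap of the point $(a,j,b)$ is at most
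$$\cos\alpha-\cos(\alpha+y)\le y(\alpha+y)\le\frac{2^{2-j}}{k^2}=\frac{2^{-j}}{4mk}.$$
By Theorem 4.1(c), all $mL=\sqrt{nL}/4$ points with first index $a$ are evaluated. ∎

**All algorithms.** Theorem 5.2 is optimal up to a polylogarithmic factor, even if the algorithm may evaluate the query on vectors outside $S$.

**Theorem 6.2.** *For all large $n$, there is a set of $n$ points in $\mathbb R^{n+2}$ with $c\le8$ and the following property. Let $g$ be a standard Gaussian query, with the linear kernel. Consider a randomized algorithm that knows $S$ and $\|g\|$, and adaptively asks for inner products of $g$ with arbitrary vectors. If it finds the maximizer with probability at least $\frac12$, then it asks for $\Omega(\sqrt n/\log^3n)$ inner products in expectation.*

The set is a regular polygon whose vertices are displaced in mutually orthogonal directions. The polygon leaves about $\sqrt n$ candidates, and the displacements decide among them independently. The proof is in Appendix B.

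**Remark.** These points have equal norms, so the problem is also a nearest-neighbor search. There is no conflict with the logarithmic bounds of [3, 4], which require bounded expansion for $S$ *together with the query*.

## 7 Conclusion

Random query directions replace the directional concentration assumption with a square-root law. In fixed dimension $D\ge2$, the average cost of FastMKS on the worst data is of order $\sqrt{n\log\Phi}$. In unrestricted dimension, with expansion constant bounded by any fixed $c\ge8$, the average complexity of exact search with high probability is $\sqrt n$ up to polylogarithmic factors.

We have not determined those polylogarithmic factors. For nonlinear kernels outside Definition 2.1, our results concern random feature vectors, and the case of random query objects remains open.

## Appendix

### A Proof of Lemma 5.1

(a) The balls $B(x,\delta/2)$ around the given objects are disjoint and lie in $B(p,(t+\frac12)\delta)$. That ball in turn lies in each $B(x,(4t+1)\delta/2)$. So each of the small balls holds at least a fraction $c^{-\lceil\log_2(4t+1)\rceil}$ of its objects. Finally, $\lceil\log_2(4t+1)\rceil\le4+\log_2t$.

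(b) Suppose that $\sigma=d(x,r)\in(2^{i-1},2^i]$ for some $x\in S$. The balls $B(r,\sigma/3)$ and $B(x,\sigma/3)$ are disjoint subsets of $B(r,2^{i+1})$. Since $B(r,\sigma/3)\subseteq B(x,4\sigma/3)$, the second ball has at least $c^{-2}$ times as many objects as the first. Hence
$$|B(r,2^{i+1})|\ge(1+c^{-2})\,|B(r,2^{i-3})| .$$
Within each residue class modulo $4$, this can hold for at most $\ln n/\ln(1+c^{-2})\le2c^2\ln n$ values of $i$. ∎

### B Proof of Theorem 6.2

**The data.** For $1\le i\le n$, let
$$p_i=\big(n\cos(2\pi i/n),\ n\sin(2\pi i/n),\ e_i\big)\in\mathbb R^2\times\mathbb R^n .$$
If two indices are at cyclic distance $k\ge1$, their points are at distance $\sqrt{4n^2\sin^2(\pi k/n)+2}\in[4k,7k]$. Therefore
$$|B(p,\Delta)|\ge\min\big(n,\,2\lfloor\Delta/7\rfloor+1\big),\qquad|B(p,2\Delta)|\le\min(n,\,\Delta+1),$$
and so $c\le8$.

**Notation.** Write $g=(z,\xi)$ with $z\in\mathbb R^2$ and $\xi\in\mathbb R^n$. Let $\tilde g=(\tilde z,\tilde\xi)=\sqrt{n+2}\;g/\|g\|$. Put
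$$\varepsilon=(\ln n)^{-1/2},\qquad\tau_0=\sqrt{\ln n-3\ln\ln n},\qquad\tau=\tau_0-2\varepsilon .$$
Since $\tau_0\varepsilon\le1$, the usual Gaussian tail estimate gives
$$\Psi(\tau_0)=\Theta\Big(\frac{\ln n}{\sqrt n}\Big),\qquad\Psi(\tau-2\varepsilon)=O\Big(\frac{\ln n}{\sqrt n}\Big). \tag{5}$$

**The maximizer has a large coordinate.** Let $m=\lfloor\sqrt{n/\ln n}\rfloor$. The $m$ vertices closest in angle to $z$ are within angle $\pi m/n$ of it. For each of them, the planar part of $\langle g,p_i\rangle$ is at least $n\|z\|-5\|z\|/\ln n$. With probability $1-o(1)$, this is at least $n\|z\|-\varepsilon$.

By (5), $m\Psi(\tau_0)\to\infty$. Since $\xi$ is independent of $z$, one of these vertices has $\xi_i\ge\tau_0$ with probability $1-o(1)$. No planar part exceeds $n\|z\|$, so the maximizer $i^*$ then satisfies $\xi_{i^*}\ge\tau_0-\varepsilon$. Also, $\|g\|/\sqrt{n+2}$ is within $n^{-1/3}$ of $1$ with probability $1-o(1)$. We conclude that
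$$\Pr(\tilde\xi_{i^*}\ge\tau)=1-o(1). \tag{6}$$

**Normalizing the algorithm.** Suppose that the algorithm asks $k_0$ questions in expectation. Stopping it after $\lceil4k_0\rceil$ questions leaves a success probability of at least $\frac14$. The norm $\|g\|$ is independent of $\tilde g$. We may therefore fix both the norm and the random choices, obtaining a deterministic algorithm for $\tilde g$ that succeeds with probability at least $\frac14$. Call its output $I$.

Reveal the two planar coordinates at the start, and append a question about the coordinate $e_I$. After orthogonalizing and padding, the questions are adaptively chosen orthonormal vectors $v_1,\dots,v_k\in\mathbb R^n$ whose span contains $e_I$. Here $k=\lceil4k_0\rceil+1$, and we may assume $k\le\sqrt n$.

By rotation invariance, the revealed values are distributed as the first $k+2$ coordinates of a uniform point on the sphere of radius $\sqrt{n+2}$. Diaconis and Freedman [18] show that, for $k\le n/2$, this law is within total variation distance $O(k/n)$ of the standard Gaussian law. The value of coordinate $I$ is determined by the revealed values. So by (6), the same deterministic algorithm run on $g$ satisfies
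$$\Pr(\xi_I\ge\tau)\ge\tfrac14-o(1). \tag{7}$$

**Large coordinates are hard to find.** In the run on $g$, define
$$\mu_i(j)=\sum_{l\le j}\langle\xi,v_l\rangle\langle v_l,e_i\rangle,\qquad s_i(j)=\sum_{l\le j}\langle v_l,e_i\rangle^2 .$$
Given $z$ and the first $j$ answers, $\xi_i$ is Gaussian with mean $\mu_i(j)$ and variance $1-s_i(j)$.

Let $\eta=\varepsilon^4$, and let $J_i$ be the least $j\in\{0,\dots,k-1\}$ with $s_i(j+1)>\eta$. Call $i$ *opened* if such a $j$ exists. The vector $v_{j+1}$ is determined by the information at time $j$, so $J_i$ is a stopping time. Since $\sum_is_i(k)=k$, at most $k/\eta$ indices are opened. The output is opened, because $s_I(k)=1$.

With $\lambda=2\varepsilon/\eta$, the process $\exp(\lambda\mu_i(j)-\lambda^2s_i(j)/2)$ is a nonnegative martingale of mean $1$. If $i$ is opened and $\mu_i(J_i)>2\varepsilon$, then its value at time $J_i$ exceeds $\exp(2\varepsilon^2/\eta)=n^2$, because $s_i(J_i)\le\eta$. This event therefore has probability at most $n^{-2}$.

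If instead $i$ is opened and $\mu_i(J_i)\le2\varepsilon$, then the conditional probability of $\xi_i\ge\tau$ at time $J_i$ is at most $\Psi(\tau-2\varepsilon)$. Summing over $i$ and using (5),
$$\Pr(\xi_I\ge\tau)\le\frac1n+\frac k\eta\,\Psi(\tau-2\varepsilon)=\frac1n+O\Big(\frac{k\ln^3n}{\sqrt n}\Big).$$
Comparing with (7) gives $k=\Omega(\sqrt n/\log^3n)$, and hence the same bound for $k_0$. ∎
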